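# Minimax Analysis of the Effect of Density Ratio Estimation in Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-step methods for covariate shift estimate a density ratio and then minimize a weighted empirical risk. Yu, Zhou and Liu (2026) bound their excess risk by $\mathcal O(\epsilon_1^4+\epsilon_2)$ under a derivative vanishing condition, where $\epsilon_1$ and $\epsilon_2$ are the errors of the two steps. We replace this bound by a characterization of the minimax excess risk that holds for *every joint law of the estimated and the true ratio*. Our upper bound covers all bounded losses, misspecified classes and unbounded ratios, and the two-step method attains it once the weights are recalibrated. Our lower bound holds for all learners with any finite amount of unlabeled data. The two agree up to a universal constant in the worst case over classes of a given size, and up to a logarithm for every VC class once two uninformative covariates are added. For well-specified classes we give an explicit formula, and a tuning-free learner that uses only the ranks of the estimated ratios. We also obtain sharp rates in terms of the $L_4$ error. The effect of $\epsilon_1$ is $\epsilon_1n^{-3/4}$ for the well-specified square loss, $\epsilon_1n^{-3/8}$ for well-specified classification, and $\epsilon_1^4$ for misspecified low-noise classification with ratios bounded below.

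## 1 Introduction

Most guarantees in supervised learning require training and test data to follow one distribution. *Covariate shift* relaxes this requirement: the input distribution may change, while the law of the label given the input stays fixed (Shimodaira, 2000). The usual remedy has two steps. One computes an estimate $\hat g$ of the test-to-training density ratio $g_0$, and then runs *importance weighted empirical risk minimization (IWERM)* with weights $\hat g$.

Yu, Zhou and Liu (2026), building on Foster and Syrgkanis (2023), quantify how the first step affects the second. Their main theorem assumes strong convexity, smoothness and a *derivative vanishing* property. They verify these conditions for the square loss when the class contains the regression function and all ratios are at least $\eta>0$. With hypotheses bounded by $M_h$, the result is

$$\text{excess risk}\le \frac{M_h^2}{\eta^3}\,\epsilon_1^4+4\epsilon_2. \tag{1}$$

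Here $\epsilon_1$ bounds the $L_4$ error of $\hat g$, and $\epsilon_2$ bounds the $\hat g$-weighted excess risk.

Inequality (1) comes with no lower bound, and it excludes the hinge and 0–1 losses. It also hides part of the effect of $\hat g$ inside $\epsilon_2$, since poor weights add variance. We therefore ask: *given an arbitrary density ratio estimate, what is the smallest excess risk that a learner can guarantee with it?*

We make four contributions: (1) matching upper and lower bounds for every joint law of $(\hat g(x),g_0(x))$, with no convexity, smoothness or derivative vanishing (Theorem 1); (2) an explicit loss that measures the quality of $\hat g$ when the class is well specified (Theorem 2); (3) a rank-based learner that adapts to the unknown law whenever larger estimates indicate larger true ratios (Theorem 3); (4) the exact form of (1) for the unmodified method, and sharp minimax rates in terms of the $L_p$ error (Theorems 4 and 5).

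## 2 Preliminaries

Section 2.1 fixes notation, Section 2.2 states the learning problem, and Section 2.3 describes the algorithm.

### 2.1 Notation

Examples are $z=(x,y)\in\mathcal X\times\{0,1\}$. The class $\mathcal H$ consists of functions $h:\mathcal X\to[0,1]$, and the loss $\ell(h(x),y)$ takes values in $[0,1]$. Unless stated otherwise, expectations over $z$ and the norms $\|\cdot\|_p$ refer to the training distribution. We put $a_+=\max\{a,0\}$ and $0/0=0$. We assume that the minimizers below exist and that suprema are measurable.

### 2.2 Covariate Shift Adaptation

The training and test distributions $\mathcal D_s$ and $\mathcal D_t$ share the law of $y$ given $x$, and $g_0=d\mathcal D_t^x/d\mathcal D_s^x$. Let $h^\star$ minimize the test risk over $\mathcal H$. Define

$$F_h(z)=\ell(h(x),y)-\ell(h^\star(x),y),\qquad \Delta_h(x)=\mathbb E[F_h\mid x],\qquad V_h(x)=\max\{\mathbb E[F_h^2\mid x],\,|\Delta_h(x)|\}.$$

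The test excess risk is $\mathcal E(h)=\mathbb E[g_0\Delta_h]$. For the 0–1 loss, $V_h$ is the indicator of $h\ne h^\star$.

### 2.3 Two-Step Covariate Shift Adaptation Approaches

**Algorithm 1** Two-step adaptation with a recalibration map $w:[0,\infty)\to[0,\infty)$

1. Split the training sample into $S_{s1}$ and $S_{s2}$. Let $n=|S_{s2}|$, and let $P_n$ denote the average over $S_{s2}$.
2. Compute any estimate $\hat g\ge0$ from $S_{s1}$ and the unlabeled test sample.
3. Return a minimizer $\hat h\in\mathcal H$ of $P_n[w(\hat g(x))\,\ell(h(x),y)]$.

The choice $w(s)=s$ gives the meta algorithm of Yu et al. We condition on step 2 throughout, so $\hat g$ is a fixed function.

**Definition 1** (Joint law). *Write $\hat G=\hat g(x)$ and $G=g_0(x)$ for $x\sim\mathcal D_s^x$, and let $\mu$ be the law of $(\hat G,G)$. It may be any law on $[0,\infty)^2$ with $\mathbb EG=1$.*

**Definition 2** (Complexity). *Let $N$ be the least integer with the following property. For any $2n$ examples there are $N$ hypotheses such that the losses of each $h\in\mathcal H$ are within $1/n$ of those of one of them, at all $2n$ examples. Put $\gamma_n=(2+\log N)/n$.*

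We always have $N\le|\mathcal H|$. A binary class of VC dimension $v$ has $N\le(2n+1)^v$.

## 3 Main Results

We describe a problem by $\mu$, a number $\kappa$ and a function $\psi$.

**Assumption 1** (Specification level). *For a given $\kappa\in[-1,1]$, every $h\in\mathcal H$ satisfies $\Delta_h\ge\kappa V_h$ almost surely.*

**Assumption 2** (Test noise). *Every $h\in\mathcal H$ satisfies $\mathbb E[G(V_h-\Delta_h)]\le\psi(\mathcal E(h))$. Here $\psi:[0,\infty)\to[0,\infty)$ is nondecreasing, and $\psi(r)/r$ is nonincreasing and at least $1$ for $r>0$.*

The standard example is the Bernstein condition $\psi_\beta(r)=\max\{r,r^\beta\}$ with $\beta\in[0,1]$. Every problem satisfies both assumptions with $\kappa=-1$ and $\psi=\psi_0$. We call the class *well specified* when $\kappa\ge0$.

**Definition 3** (Modulus). *A* pair *consists of two measurable functions $\Delta,V$ of $(\hat G,G)$ with $0\le V\le1$ and $\kappa V\le\Delta\le V$. Its risk, noise and information are*

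$$R=\mathbb E[G\Delta],\qquad U=\mathbb E[G(V-\Delta)],\qquad I=\mathbb E\left[\frac{\mathbb E[\Delta\mid\hat G]^2}{\mathbb E[V\mid\hat G]}\right].$$

*The pair is* feasible *if $R\ge0$ and $U\le\psi(R)$. For $\gamma>0$, set*

$$\Omega(\gamma)=\sup\{R:\ (\Delta,V)\text{ is feasible and } I\le\gamma\}.$$

The risk is weighted by the true ratio, whereas the information counts only what is visible through the estimate. Multiplying a feasible pair by $\theta\in[0,1]$ keeps it feasible and multiplies $R$ and $I$ by $\theta$. Hence

$$\Omega(c\gamma)\le c\,\Omega(\gamma)\qquad(c\ge1). \tag{2}$$

Our main theorem identifies $\Omega$ with the minimax risk.

**Theorem 1.** *Fix $\mu,\kappa,\psi$ and $n$. Consider the problems $(\mathcal D_s,\mathcal D_t,\hat g)$ that have joint law $\mu$ and satisfy Assumptions 1 and 2.*

*(a) Take any loss, any class and any $r>\Omega(\gamma_n)$. There is a map $w:[0,\infty)\to[0,1]$, depending only on $(\mu,\kappa,\psi,\gamma_n,r)$, such that on every such problem Algorithm 1 has $\mathbb E\,\mathcal E(\hat h)\le17r$. Moreover, with probability at least $1-\delta$,*

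$$\mathcal E(\hat h)\le16r\left(1+\frac{\log(1/\delta)}{n\gamma_n}\right).$$

*(b) Let $\ell(a,y)=|a-y|$. Let $\mathcal H$ be any $\{0,1\}$-valued class on a space $\mathcal X_0$ that shatters $d+1\ge2$ points, and let it act on $\mathcal X=\mathcal X_0\times[0,\infty)^2$ through the first coordinate. Suppose a learner knows $\hat g,\mu,\kappa,\psi$ and $\mathcal D_s^x$. It receives $n$ labeled training examples and any fixed finite number of unlabeled points from both domains, and it may output any function $f:\mathcal X\to[0,1]$. Then the supremum of $\mathbb E\,\mathcal E(f)$ over these problems is at least $\Omega(d/n)/32$.*

*Proof.* See Appendix B. □

**Remark 1.** For the class of all labelings of $d+1$ points we have $\gamma_n\le4d/n$. By (2), for every $\mu,\kappa,\psi,d$ and $n$,

$$\tfrac1{32}\,\Omega(d/n)\ \le\ \text{minimax excess risk}\ \le\ 68\,\Omega(d/n).$$

For any other class of VC dimension $d+1$ in (b), the gap is $\mathcal O(\log(en))$. Up to these factors, no procedure improves on the two-step method with recalibrated weights.

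For well-specified classes, $\Omega$ is determined by how well $G$ can be predicted from $\hat G$ under an explicit loss.

**Definition 4** (Critical error). *For $\kappa\ge0$ and $r,\gamma>0$, let*

$$\rho_r(b,g)=(g-b)_++\left(\frac{\gamma b^2}{r}-\kappa b-\frac{r\,g}{\psi(r)}\right)_+ .$$

*Let $r^\star(\gamma)$ be the infimum of those $r$ for which some measurable $\varphi:[0,\infty)\to[0,r/\gamma]$ satisfies*

$$\mathbb E\,\rho_r(\varphi(\hat G),G)\le r. \tag{3}$$

*Define $r^\uparrow(\gamma)$ in the same way with $\varphi$ nondecreasing. Call $\mu$* monotone *if the law of $G$ given $\hat G=s$ is stochastically nondecreasing in $s$ on a set of full measure.*

**Theorem 2.** *If $\kappa\ge0$, then $\Omega(\gamma)/5\le r^\star(\gamma)\le4\Omega(\gamma)$. If in addition $\mu$ is monotone, then $r^\uparrow=r^\star$.*

*Proof.* See Appendix C. □

**Remark 2.** The first term of $\rho_r$ charges for test mass that the weights miss. The second charges for the variance created by large weights where the test distribution is thin. Both $\Omega$ and $r^\star$ are unchanged by a strictly increasing transformation of $\hat g$, so no norm of $\hat g-g_0$ determines them. Monotone laws include exact estimates, constant estimates, and jointly Gaussian $(\log\hat G,\log G)$ with nonnegative correlation.

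The map $w$ in Theorem 1 depends on $\mu$, which is unknown in practice. The next algorithm needs no such input. It depends on $\hat g$ only through the order of the values $\hat g(x_i)$.

**Algorithm 2** Rank-based adaptation

1. Perform steps 1 and 2 of Algorithm 1.
2. Let $\mathcal W$ be the set of nondecreasing maps from $[0,\infty)$ to $\{0\}\cup\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$.
3. With $D_{h,h'}=\ell(h(x),y)-\ell(h'(x),y)$, return a minimizer $\hat h\in\mathcal H$ of
$$T(h)=\sup_{h'\in\mathcal H,\ w\in\mathcal W}P_n\big[2w(\hat G)D_{h,h'}-w(\hat G)^2D_{h,h'}^2\big].$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold with $\kappa\ge0$. Put $\Gamma=C\big(\gamma_n+(\log^2(en)+\log(1/\delta))/n\big)$, where $C$ is a sufficiently large universal constant. With probability at least $1-\delta$, Algorithm 2 satisfies*

$$\mathcal E(\hat h)\le5r^\uparrow(\Gamma).$$

*If $\mu$ is monotone, the right side is at most $20\,\Omega(\Gamma)$.*

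*Proof.* See Appendix D. □

**Remark 3.** Integrating over $\delta$ with (2) gives $\mathbb E\,\mathcal E(\hat h)=\mathcal O(\Omega(\gamma_n+\log^2(en)/n))$ for monotone $\mu$. For the first class of Remark 1 with $d\ge\log^2(en)$, one algorithm is therefore minimax up to a universal constant, simultaneously for all monotone $\mu$, all $\kappa\ge0$ and all $\psi$.

### 3.1 Common Losses Satisfy Assumptions 1 and 2

The loss $|a-y|$ is the 0–1 loss of a randomized classifier. It is also half the hinge loss of the score $2a-1$.

**Lemma 1.**

1. *For the square loss with $h^\star=\mathbb E[y|x]$, one can take $\kappa=1/2$ and $\psi=\psi_1$.*
2. *Let the hypotheses take values in $[b,1-b]$, and let $\ell$ be the logistic (log) loss divided by $\log(1/b)$. If $h^\star=\mathbb E[y|x]$, one can take $\kappa=b\log(1/b)/2$ and $\psi(r)=r/\kappa$.*
3. *For $\ell=|a-y|$ with $h^\star$ the Bayes classifier, one can take $\kappa=0$. If $|2\mathbb E[y|x]-1|\ge1/2$ almost surely under $\mathcal D_t$, then $\psi=\psi_1$ is valid. If $\beta\in(0,1)$ and $\mathcal D_t(|2\mathbb E[y|x]-1|\le t)\le ct^{\beta/(1-\beta)}$ for all $t>0$, then $\psi=(1+c)\psi_\beta$ is valid.*

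**Corollary 1.** *Let $\Omega_1(\gamma)=\sup\{\mathbb E[G\Delta]:0\le\Delta\le1,\ \mathbb E\Delta\le\gamma\}$. Take a class as in Theorem 1(b), the square loss, and $h^\star=\mathbb E[y|x]$. For every $\mu$, the minimax excess risk lies between $\Omega_1(d/n)/512$ and $34\,\Omega_1(\gamma_n)$.*

*Proofs.* See Appendix E. □

The function $\Omega_1$ depends on the law of $G$ alone. For these classes, the quality of $\hat g$ thus has no effect on the minimax risk of well-specified square-loss regression, up to the gap in Remark 1.

## 4 Effect of Density Ratio Estimation Error in the $L_p$ Norm

We now suppose, as Yu et al. do for $p=4$, that only a bound $\|\hat g-g_0\|_p\le\epsilon_1$ is available. Here $1\le p<\infty$.

### 4.1 Excess Risk Bound of the Unmodified Meta Algorithm

**Theorem 4.** *Let $\hat g\ge\eta>0$, $\|\hat g-g_0\|_p\le\epsilon_1$ and $\mathbb E[\hat g\Delta_{\hat h}]\le\epsilon_2$. Suppose one of the following holds.*

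*(i) Assumption 1 holds with $\kappa=0$, and $M=1$.*

*(ii) The loss is convex and differentiable in its first argument, and $F_h-\ell'(h^\star,y)(h-h^\star)\le M$ for all $h$. For each $h$, the number $\mathbb E[g\,\ell'(h^\star,y)(h-h^\star)]$ is nonnegative and is the same for $g=g_0$ and $g=\hat g$.*

*Then*

$$\mathcal E(\hat h)\le\epsilon_2+M^{1/p}\,\epsilon_1\,(\epsilon_2/\eta)^{1-1/p}. \tag{4}$$

*For the square loss and $M=1$, equality can occur whenever $0<\epsilon_2<\eta$ and $\epsilon_1(\epsilon_2/\eta)^{1-1/p}\le1-\eta$.*

*Proof.* See Appendix F. □

The last requirement in (ii) follows from the derivative vanishing and first-order conditions of Yu et al. Their strong convexity and smoothness conditions are not used. For $p=4$, Young's inequality bounds (4) by $M\epsilon_1^4/(4\eta^3)+7\epsilon_2/4$. The square loss allows $M=M_h^2$, so (4) implies (1). Unlike (1), the bound (4) tends to zero with $\epsilon_2$ even when $\hat g$ is inconsistent.

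### 4.2 Minimax Rates

The next result also accounts for the dependence of $\epsilon_2$ on $\hat g$.

**Theorem 5.** *Let $B\ge2$, $0<\gamma\le1/B$ and $0<\epsilon_1,\eta\le1/2$. The supremum of $\Omega(\gamma)$ over the laws with $\hat G\le B$ and $\|\hat G-G\|_p\le\epsilon_1$ is of the order $r$ given below. The constants depend only on $\kappa$ in (a), are universal in (b), and depend only on $p$ in (c).*

| Case | Conditions | Rate $r$ | Weights |
|---|---|---|---|
| (a) | $\kappa>0$, any $\psi$ | $B\gamma+\epsilon_1\gamma^{1-1/p}$ | $1$ |
| (b) | $\kappa=0$, $\psi=\psi_\beta$ | $(B\gamma)^{1/(2-\beta)}+\epsilon_1\gamma^{(1-1/p)/2}$ | $\hat g+r/\sqrt\gamma$ |
| (c) | $\kappa=-1$, $\psi=\psi_1$, and $\hat G,G\ge\eta$ | $B\gamma+\epsilon_1^p/\max\{\eta,\epsilon_1\}^{p-1}$ | $\hat g$ |

*For $\gamma=\gamma_n$, IWERM with the listed weights has expected excess risk $\mathcal O(r)$, uniformly over these laws. In (a) and (b), Algorithm 2 has excess risk $\mathcal O(r)$ for $\gamma=\Gamma$, with probability at least $1-\delta$.*

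*Proof.* See Appendix G. □

**Remark 4.** By Theorem 1(b), these are minimax rates. Take $p=4$, $\beta=1$, bounded $B$ and $\gamma\asymp1/n$.

- In (b), the effect of the first step is $\epsilon_1n^{-3/8}$. For $\epsilon_1\le\gamma^{1/8}$ the hard instance has $g_0\le2$, so a learner who knows $g_0$ attains $\mathcal O(1/n)$. A learner who has only $\hat g$ needs $\epsilon_1=\mathcal O(n^{-5/8})$. Without a lower bound on the ratios, the $n^{-1/4}$ guideline drawn from (1) therefore fails for the hinge and 0–1 losses. Even $\epsilon_1=n^{-1/2}$ is not enough.
- In (c), the effect is $\epsilon_1^4/\eta^3$ for $\epsilon_1\le\eta$. The first term of (1) is thus attainable and unavoidable for misspecified low-noise classification, with no derivative condition.

## 5 Related Work

### 5.1 Learning with Known Weights or without Weights

Ma, Pathak and Wainwright (2023) obtain minimax rates for kernel regression under bounded or known ratios. Ge et al. (2024) show that weights are unnecessary in well-specified parametric models, and Corollary 1 is in that spirit. Hanneke and Kpotufe (2019) give minimax transfer rates for VC classes in terms of transfer exponents, and they study the choice among a fixed set of reweightings. Yamamoto and Wainwright (2026) reweight implicitly through an auxiliary function. Kallus (2021) exploits the freedom to change weights when the class is well specified, which Algorithm 2 also uses.

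### 5.2 The Analysis of Density Ratio Estimation Error

The nearest results are those of Yu et al. (2026) and Foster and Syrgkanis (2023). Other upper bounds with estimated weights are due to Cortes et al. (2008), van der Laan (2026) and Liu et al. (2026). Our results go further in three respects. First, the lower bound holds for each joint law of the estimate and the truth. Second, we need no curvature or orthogonality. Third, we find the optimal way to use a given estimate, and for well-specified classes and monotone laws we show that its ranks suffice.

### 5.3 Techniques

Turning a two-point lower bound into an estimator by convexity is an idea of Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019), who treat functional estimation. In our problem the dual variable is the importance weight. Treating $\hat g$ as a black box follows the structure-agnostic view of Balakrishnan, Kennedy and Wasserman (2023).

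Our lower bound combines Assouad's method with a no-collision argument, as in Ben-David and Urner (2012). Hanneke and Kpotufe (2022) also hide informative examples among noisy ones. Lemma 2 is a form of offset symmetrization (Liang, Rakhlin and Sridharan, 2015). Algorithm 2 resembles the min–max estimator of Audibert and Catoni (2011), and the monotone selection in Appendix C is the argument of Topkis (1978).

## 6 Conclusion

The value of a density ratio estimate is described by the modulus $\Omega$ of its joint law with the true ratio. Recalibrated IWERM attains this modulus. For well-specified classes and monotone laws, a rank-based learner attains it without tuning, at the cost of an additive $\log^2(en)$ in the complexity.

Some limits remain. The lower bound concerns binary classes and places no smoothness condition on $g_0$, so extra structure may allow faster rates. Because $V_h\ge|\Delta_h|$, our model does not capture the fast rates of misspecified least squares over convex classes. We do not claim that Algorithm 2 is computationally efficient.

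# Appendix

## A Auxiliary Results

For a pair $(\Delta,V)$ and a function $w$ of $\hat G$, put

$$J_w=\mathbb E[2w\Delta-w^2V].$$

Since $|\Delta|\le V$, maximizing conditionally on $\hat G$ gives

$$I=\max_{|w|\le1}J_w,\qquad\text{attained at } w=\mathbb E[\Delta\mid\hat G]\,/\,\mathbb E[V\mid\hat G]. \tag{5}$$

Each $h\in\mathcal H$ defines the pair $(\mathbb E[\Delta_h\mid\hat G,G],\ \mathbb E[V_h\mid\hat G,G])$. By Assumptions 1 and 2 it is feasible, with $R=\mathcal E(h)$. Its value of $J_w$ is $J_w(h)=\mathbb E[2w\Delta_h-w^2V_h]$.

**Proposition 1** (Fan, 1953). *Let $\mathcal A$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal B$ be a nonempty convex set. Suppose $\Phi:\mathcal A\times\mathcal B\to\mathbb R$ is concave and upper semicontinuous in its first argument and convex in its second. Then $\max_{\mathcal A}\inf_{\mathcal B}\Phi=\inf_{\mathcal B}\max_{\mathcal A}\Phi$.*

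**Lemma 2.** *Let $\chi:[-1,1]\to[-1/5,1/5]$ be $1/4$-Lipschitz. Let $\mathcal W$ be a set of maps into $[0,1]$ with at most $N_{\mathcal W}$ restrictions to any $2n$ points. With $f$ ranging over $\chi(w(\hat G)F_h)$ for $w\in\mathcal W$ and $h\in\mathcal H$, set*

$$Z=\sup_f\{\mathbb E(f-4f^2)-P_nf\},\qquad Z'=\sup_f\{P_n(f-4f^2)-\mathbb Ef\}.$$

*Then $\mathbb Ee^{nZ}$ and $\mathbb Ee^{nZ'}$ are at most $e^2NN_{\mathcal W}$.*

*Proof.* Let $u=f-2f^2$. Then $u^2\le2f^2$, so $u+u^2\le f$ and $u-u^2\ge f-4f^2$. Write $u_i$ and $u_i'$ for the values of $u$ on the sample and on an independent copy. Apply Jensen's inequality to the copy, and exchange the two $i$-th examples according to independent random signs $\sigma_i$. Both expectations are then at most

$$\mathbb E\sup_f\exp\sum_{i=1}^n\big[\sigma_i(u_i'-u_i)-u_i^2-u_i'^2\big].$$

Condition on the $2n$ examples and replace $h$ by its approximant from Definition 2. Each value of $u$ moves by at most $\frac95\cdot\frac1{4n}$, and $|u|\le7/25$. The exponent therefore moves by at most $2n\cdot\frac9{20n}\cdot\frac{39}{25}<2$.

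At most $NN_{\mathcal W}$ distinct exponentials remain. Each has mean at most $1$ over the signs, because $\cosh(a-b)\le e^{(a-b)^2/2}\le e^{a^2+b^2}$. □

**Lemma 3.** *Fix $w:[0,\infty)\to[0,1]$. The output of Algorithm 1 satisfies $J_w(\hat h)\le16Z$ for a variable $Z\ge0$ with $\mathbb Ee^{nZ}\le e^{n\gamma_n}$. In particular, $\mathbb EZ\le\gamma_n$.*

*Proof.* Apply Lemma 2 with $\mathcal W=\{w\}$ and $\chi(a)=a/8$. Taking $h=h^\star$ shows that $Z\ge0$. For $h=\hat h$ we have $P_nf\le0$ and $\mathbb E(f-4f^2)\ge J_w(\hat h)/16$. □

## B Proof of Theorem 1

### B.1 Upper Bound

Write $\gamma=\gamma_n$. We may assume $r\le1$, since $\mathcal E\le1$. Let $\mathcal B$ be the convex set of pairs with $R\ge r$ and $U\le\psi(r)$. It contains $(1,1)$. Its members are feasible and have $R>\Omega(\gamma)$, so they have $I>\gamma$.

The set $\{|w|\le1\}$ is weakly compact in $L_2$ of the law of $\hat G$. The functional $J_w$ is linear in the pair. It is concave and norm-continuous in $w$, hence weakly upper semicontinuous. Proposition 1 and (5) give a single $w$ with $J_w\ge\gamma$ on all of $\mathcal B$.

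We may replace $w$ by $w_+$. Indeed, given $(\Delta,V)\in\mathcal B$, let $\Delta'=V$ on $\{w<0\}$ and $\Delta'=\Delta$ elsewhere. Then $(\Delta',V)\in\mathcal B$, and $J_{w_+}(\Delta,V)\ge J_w(\Delta',V)\ge\gamma$.

Now take a feasible pair with $R\ge r$. Multiplied by $r/R$, it lies in $\mathcal B$, because $r\psi(R)/R\le\psi(r)$. Hence $J_w\ge\gamma R/r$. With Lemma 3 this gives

$$\mathcal E(\hat h)\le r\max\{1,J_w(\hat h)/\gamma\}\le r\max\{1,16Z/\gamma\}.$$

The bound in expectation follows from $\mathbb EZ\le\gamma$. The bound in probability follows from Markov's inequality for $e^{nZ}$.

### B.2 Lower Bound

Fix a feasible pair with $I\le d/(2n)$. We prove the lower bound $R/16$. Taking the supremum and using (2) then gives $\Omega(d/n)/32$.

Setting the pair to zero on $\{\mathbb E[G\Delta\mid\hat G]<0\}$ does not decrease $R$ and does not increase $U$ or $I$. We may therefore assume

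$$\mathbb E[G\Delta\mid\hat G]\ge0. \tag{6}$$

**Step 1: the problems.** Let $x_0,\dots,x_d$ be shattered. Draw $(\hat G,G)\sim\mu$. Then draw an index $\mathsf j$ that equals each of $1,\dots,d$ with conditional probability $V/d$, and equals $0$ otherwise. Let $q(j,s,\cdot)$ be the quantile function of $G$ given $(\mathsf j,\hat G)=(j,s)$.

Fix an integer $K$. A training input is $x=(x_j,s,k+u)$, where $(j,s)$ has the law of $(\mathsf j,\hat G)$, $k$ is uniform on $\{0,\dots,K-1\}$, and $u$ is uniform on $[0,1)$. These three components are independent. For $\xi\in[0,1)^K$ and $\sigma\in\{\pm1\}^d$, put

$$v=u+\xi_k \bmod 1,\qquad \hat g(x)=s,\qquad g_0(x)=q(j,s,v).$$

Let $y=1$ if $j=0$. For $j\ge1$, where $V>0$ almost surely, let

$$\mathbb E[2y-1\mid x]=\sigma_j\,(\Delta/V)(s,g_0(x)).$$

For each $\xi$, the variable $v$ is uniform and independent of $(j,s,k)$. Thus $(j,\hat g(x),g_0(x))$ has the law of $(\mathsf j,\hat G,G)$, and the joint law is exactly $\mu$. Neither $\hat g$ nor $\mathcal D_s^x$ depends on $(\sigma,\xi)$.

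**Step 2: the assumptions.** Choose $h_\sigma\in\mathcal H$ with $h_\sigma(x_0)=1$ and $h_\sigma(x_j)=(1+\sigma_j)/2$, and compute excess losses relative to it. Where $h\ne h_\sigma$ we have $V_h=1$. There $\Delta_h=\Delta/V\ge\kappa$ if $j\ge1$, and $\Delta_h=1$ if $j=0$. This gives Assumption 1.

Suppose $h$ differs from $h_\sigma$ at a fraction $\theta$ of $x_1,\dots,x_d$. Then $\mathcal E(h)\ge\theta R\ge0$, so we may take $h^\star=h_\sigma$. Also

$$\mathbb E[G(V_h-\Delta_h)]=\theta U\le\psi(\theta R)\le\psi(\mathcal E(h)),$$

which is Assumption 2.

**Step 3: hiding the true ratio.** Draw $\sigma$ and $\xi$ uniformly. Write the excess risk as the mean excess loss at a fresh test example. Let $n'$ be the total number of points, counting the labeled points, the unlabeled points and the fresh one.

Under both $\mathcal D_s$ and $\mathcal D_t$, the law of $(j,s,v,y)$ does not depend on $\xi$, and $k$ is uniform and independent of it. The remaining coordinate is $u=v-\xi_k\bmod1$. If the $n'$ values of $k$ are distinct, the values of $u$ are therefore independent uniform variables. They are also independent of $\sigma$ and of all the $(j,s,v,y,k)$.

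Consider the ideal experiment in which every $(k,u)$ is independent uniform noise. It can be coupled with the real one so that the two differ with probability at most $n'^2/(2K)$. The excess loss lies in $[-1,1]$, so the two average risks differ by at most $n'^2/K$.

**Step 4: testing.** In the ideal experiment, the only observations that depend on $\sigma$ are the $n$ labeled triples $(j,s,y)$. Given $j\ge1$ and $s$, the mean of $2y-1$ is $\sigma_jm(s)$, where $m=\mathbb E[\Delta\mid\hat G]/\mathbb E[V\mid\hat G]$. If one $\sigma_j$ is flipped, the Hellinger affinity between the two laws of a triple is

$$1-\tfrac1d\,\mathbb E\big[V\big(1-\sqrt{1-m^2}\big)\big]\ge1-I/d.$$

For $n$ triples it is at least $1-nI/d\ge1/2$. Le Cam's inequality states that $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ (Tsybakov, 2009, Lemma 2.3). So every randomized test of $\sigma_j$ errs with probability at least $1/16$. For each $s$, this gives

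$$p_j(s):=\mathbb E\,|f(x_j,s,k+u)-h_\sigma(x_j)|\ge1/16,$$

where the mean is over $\sigma$, the data and $(k,u)$.

At a fresh point with $j\ge1$, the excess loss is $|f-h_\sigma|\,\sigma_j(2y-1)$. At $j=0$ it is nonnegative. The fresh $(j,s,v)$ is independent of $\sigma$ and of the data. The ideal average risk is therefore at least

$$\frac1d\sum_{j=1}^d\mathbb E[G\Delta\,p_j(\hat G)]\ge\frac R{16},$$

where we used (6). Letting $K\to\infty$ completes the proof. □

## C Proof of Theorem 2

Write $t=\gamma/r$ and $\lambda=r/\psi(r)\le1$. Since $\kappa\ge0$, all pairs have $0\le\Delta\le1$. Condition (3) holds for $r=1$ and $\varphi=0$, so $r^\star$ and $r^\uparrow$ are finite.

**Lemma 4.** *Suppose $\varphi$ satisfies (3), and let $w=t\varphi/3$. Then every feasible pair with $J_w\le\gamma$ has $R\le5r$.*

*Proof.* Assume $R\ge r$. Then $\lambda\mathbb E[GV]=\lambda(R+U)\le2R$. Let $C_1$ and $C_2$ be the means of the two terms of $\rho_r(\varphi,G)$, so that $C_1+C_2\le r$. With $A=\mathbb E[\varphi\Delta]$,

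$$A\ge R-C_1,\qquad t\,\mathbb E[\varphi^2V]\le C_2+\kappa\mathbb E[\varphi V]+\lambda\mathbb E[GV]\le C_2+A+2R.$$

Hence $J_w\ge\frac t9(5A-C_2-2R)\ge\frac t9(3R-5r)$. Since $J_w\le tr$, we get $R\le14r/3$. □

By (5), $J_w\le I$. Lemma 4 therefore gives $\Omega(\gamma)\le5r^\star(\gamma)$.

**The reverse inequality.** Let $0<r<r^\star(\gamma)$, so that (3) fails for every $\varphi$. Write the two positive parts in $\rho_r$ as maxima over multipliers $\alpha,\alpha'\in[0,1]$. The $[0,1]$-valued functions form a weak\*-compact subset of $L_\infty(\mu)$, and $G$ is integrable. Proposition 1 thus gives functions $\alpha,\alpha'$ such that, for every $\varphi$ with values in $[0,1/t]$,

$$\mathbb E\big[\alpha(G-\varphi)+\alpha'(t\varphi^2-\kappa\varphi-\lambda G)\big]\ge r.$$

Put $\Delta=\max\{\alpha,\kappa\alpha'\}$ and $V=\max\{\alpha,\alpha'\}$. This is a pair, and it satisfies $\alpha\le\Delta\le\alpha+\kappa\alpha'$ and $V-\Delta\le\alpha'\le V$. Consequently

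$$R-\lambda U-\mathbb E[\varphi\Delta-t\varphi^2V]\ge r.$$

The choice $\varphi=0$ gives $R\ge r$ and $U\le R/\lambda$. The choice $\varphi=w/(2t)$, with $w\ge0$ the maximizer in (5), gives $I\le4tR$. After multiplication by $r/R$, the pair has risk $r$, noise at most $\psi(r)$ and information at most $4\gamma$. So $r\le\Omega(4\gamma)\le4\Omega(\gamma)$.

**Monotone laws.** We have $\rho_r(b,g)=(g-b)_++(c(b)-\lambda g)_+$, where $c(b)=(tb^2-\kappa b)_+$ is nondecreasing. For $b>b'$, the difference $\rho_r(b,g)-\rho_r(b',g)$ is therefore bounded and nonincreasing in $g$. Let

$$\Lambda(b,s)=\mathbb E[\rho_r(b,G)-\rho_r(0,G)\mid\hat G=s].$$

This function is continuous in $b$. On a set of full measure, $\Lambda(b,s)-\Lambda(b',s)$ is nonincreasing in $s$ for all $b>b'$.

Let $\varphi(s)$ be the smallest minimizer of $\Lambda(\cdot,s)$ on $[0,1/t]$. Suppose $s<s'$ and $\varphi(s)>\varphi(s')$. Then

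$$\Lambda(\varphi(s),s')-\Lambda(\varphi(s'),s')\le\Lambda(\varphi(s),s)-\Lambda(\varphi(s'),s)<0,$$

which contradicts the choice of $\varphi(s')$. So $\varphi$ is nondecreasing, and it extends to a nondecreasing map on $[0,\infty)$. It minimizes the left side of (3), which proves $r^\uparrow=r^\star$. □

## D Proof of Theorem 3

On $2n$ points, a member of $\mathcal W$ is determined by $\lceil\log_2n\rceil+1$ thresholds, each with at most $2n+1$ positions. Thus $\log N_{\mathcal W}=\mathcal O(\log^2(en))$.

Take $Z'$ from Lemma 2 with $\chi(a)=-a/8$. The corresponding functions have $\mathbb Ef\le0$, because $\Delta_h\ge0$. Therefore

$$T(\hat h)\le T(h^\star)=16\sup_fP_n(f-4f^2)\le16Z'.$$

Next take $Z$ from Lemma 2 with $\chi(a)=a/8-a^2/16$. This function is $1/4$-Lipschitz and satisfies $|\chi(a)|\le3|a|/16$. For $f=\chi(wF_{\hat h})$, the choice $h'=h^\star$ gives $16P_nf\le T(\hat h)$. Also $16(f-4f^2)\ge2wF_{\hat h}-\frac{13}4w^2F_{\hat h}^2$. Hence

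$$\mathbb E[2w\Delta_{\hat h}-4w^2V_{\hat h}]\le16(Z+Z')\qquad\text{for all } w\in\mathcal W.$$

Let $v:[0,\infty)\to[0,1]$ be any nondecreasing map. Round $v/8$ down to obtain $w\in\mathcal W$. Then $v/16-1/n\le w\le v/8$, so the left side above is at least $J_v(\hat h)/16-2/n$. By Lemma 2 and Markov's inequality, with probability at least $1-\delta$,

$$J_v(\hat h)\le256(Z+Z')+32/n\le\Gamma\qquad\text{for all nondecreasing } v:[0,\infty)\to[0,1]. \tag{7}$$

Lemma 4 with $\gamma=\Gamma$ now gives $\mathcal E(\hat h)\le5r^\uparrow(\Gamma)$. The last claim follows from Theorem 2. □

## E Proofs of Lemma 1 and Corollary 1

**Square loss.** Here $\Delta_h=(h-h^\star)^2$ and $\mathbb E[F_h^2|x]=\Delta_h(\Delta_h+4\operatorname{Var}(y|x))\le2\Delta_h$.

**Logistic loss.** Let $L=\log(1/b)$. Then $\mathbb E[e^{-LF_h}|x]=1$. Taylor's theorem gives $e^{-a}\ge1-a+ba^2/2$ for $|a|\le L$. Hence $\Delta_h\ge(bL/2)\,\mathbb E[F_h^2|x]$, and $bL/2\le1$.

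**Hinge and 0–1 losses.** Here $\Delta_h=|h-h^\star|\,|2\mathbb E[y|x]-1|$ and $V_h\le|h-h^\star|$. This gives the first two claims. For the third, $\mathbb E[GV_h]\le\mathcal E(h)/t+ct^{\beta/(1-\beta)}$ for all $t>0$. Let $t\downarrow\mathcal E(h)^{1-\beta}$. □

**Corollary 1.** For $\kappa=1/2$ we have $I\ge J_{1/2}\ge\mathbb E\Delta/2$. Thus $\Omega(\gamma)\le\Omega_1(2\gamma)\le2\Omega_1(\gamma)$, and Theorem 1(a) gives the upper bound.

For $\kappa=1$ we have $\Delta=V$ and $I=\mathbb E\Delta$, so $\Omega=\Omega_1$. The problems of Appendix B.2 then have $y=h_\sigma(x)=\mathbb E[y|x]$. Repeat that proof with the square loss. The quantity $p_j(s)$ is replaced by $\mathbb E(f-h_\sigma)^2\ge p_j(s)^2\ge1/256$, which gives the lower bound. □

## F Proof of Theorem 4

In both cases we can write $\mathbb E[g\Delta_{\hat h}]=A+\mathbb E[gD]$ for $g\in\{g_0,\hat g\}$, with a number $A\ge0$ and a function $0\le D\le M$. In (i), take $A=0$ and $D=\Delta_{\hat h}$. In (ii), take $D=F_{\hat h}-\ell'(h^\star,y)(\hat h-h^\star)$, which is nonnegative by convexity.

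It follows that $\mathbb ED\le\epsilon_2/\eta$. By Hölder's inequality,

$$\mathcal E(\hat h)\le\epsilon_2+\mathbb E[(g_0-\hat g)D]\le\epsilon_2+\epsilon_1M^{1/p}(\mathbb ED)^{1-1/p}.$$

For equality, let $\mathcal X$ have two points, the first with training mass $m=\epsilon_2/\eta$. There set $\hat g=\eta$ and $g_0=\eta+\epsilon_1m^{-1/p}$. At the second point let $\hat g=g_0$ take the value that makes $\mathbb Eg_0=1$. This value is at least $\eta$ by hypothesis. Finally, take $y=0$ and $h^\star=0$, and let $\hat h$ be the indicator of the first point. □

## G Proof of Theorem 5

### G.1 Upper Bounds

In each case we find $w$ with values in $[0,1]$, proportional to the listed weights, such that every feasible pair has

$$R\le C'r\,\big(1+(J_w)_+/\gamma\big).$$

The claims then follow from (5), Lemma 3 and (7). Note that $R\le1$.

**(a)** Take $w=\kappa$. Then $J_w\ge\kappa\mathbb E\Delta$, and Hölder's inequality gives

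$$R\le B\,\mathbb E\Delta+\epsilon_1(\mathbb E\Delta)^{1-1/p}\le r(1+\mathbb E\Delta/\gamma).$$

**(b)** Take $w(s)=(\gamma\min\{s,B\}/r+\sqrt\gamma)/8$. Since $r\ge B\gamma$, we have $w\le1/4$. Hölder's inequality gives

$$R\le\mathbb E[\hat G\Delta]+r\big(\mathbb E\Delta/\sqrt\gamma\big)^{1-1/p}\le\mathbb E[\hat G\Delta]+r+r\,\mathbb E\Delta/\sqrt\gamma.$$

Therefore $2\mathbb E[w\Delta]\ge\gamma(R/r-1)/4$.

Next we claim that $\gamma\,\mathbb E(\hat G-G)_+^2\le r^2$. For $p\ge2$ the left side is at most $\gamma\epsilon_1^2\le r^2$. For $p<2$ it is at most $\gamma B^{2-p}\epsilon_1^p=(B\gamma)^{2-p}(\epsilon_1\gamma^{1-1/p})^p\le r^2$.

We also have $\hat G^2\le2BG+2(\hat G-G)_+^2$, $\mathbb E[GV]\le2R^\beta$ and $B\gamma\le r^{2-\beta}$. Together these give

$$\mathbb E[w^2V]\le\frac1{32}\Big(\frac{\gamma^2}{r^2}\mathbb E[\hat G^2V]+\gamma\Big)\le\frac\gamma{32}\big(4(R/r)^\beta+3\big)\le\frac\gamma{32}\big(4R/r+7\big).$$

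Subtracting yields $R\le r(4+8J_w/\gamma)$.

**(c)** Take $w=\hat G/(2B)$ and let $D=\mathbb E[|\hat G-G|V]$. Since $\mathbb E[GV]\le2R$,

$$D\le\epsilon_1\min\{1,2R/\eta\}^{1-1/p},\qquad \mathbb E[\hat G\Delta]\ge R-D,\qquad \mathbb E[\hat G^2V]\le B(2R+D).$$

Thus $R\le2BJ_w+5D/2$, so either $R\le4BJ_w$ or $R\le5D$. In the second case,

$$R\le\min\{5\epsilon_1,\ (5\epsilon_1)^p(2/\eta)^{p-1}\}\le10^pr.$$

### G.2 Lower Bounds

For each term of $r$, it suffices to exhibit a law and a feasible pair with $I\le\gamma$ whose risk has that order.

**The first term.** Let $\hat G=G=B$ on an event $A$ of probability $1/(2B)$. Elsewhere let $\hat G=G=B/(2B-1)\ge1/2$. Put $\beta=1$ in cases (a) and (c), and let $a=(B\gamma)^{1/(2-\beta)}$. The pair $(a\mathbf 1_A,a^\beta\mathbf 1_A)$ has $R=a/2$, $U=(a^\beta-a)/2\le\psi(R)$ and $I=\gamma/2$.

**The second term in (a) and (b).** Let $\hat G$ be uniform on $\{0,2\}$, and let $A\subset\{\hat G=0\}$ have probability $m\le1/2$. Put

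$$G=\tfrac12\epsilon_1m^{-1/p}\,\mathbf 1_A+\big(2-\epsilon_1m^{1-1/p}\big)\mathbf 1_{\{\hat G=2\}}.$$

Then $\mathbb EG=1$ and $\|\hat G-G\|_p\le\epsilon_1/2+\epsilon_1m^{1-1/p}2^{-1/p}\le\epsilon_1$. Let $\Delta=\mathbf 1_A$, so that $R=\epsilon_1m^{1-1/p}/2$.

In (a), take $V=\mathbf 1_A$ and $m=\gamma/2$. In (b), take $V=\mathbf 1_{\{\hat G=0\}}$ and $m=\sqrt\gamma/2$. Both choices give $U=0$ and $I=\gamma/2$.

**The second term in (c).** Let $\eta'=\max\{\eta,\epsilon_1\}$ and $m=(\epsilon_1/\eta')^p/2$. Take disjoint events $A_+$ and $A_-$, each of probability $m/2$. On $A_\pm$ set $\hat G=2\eta'$ and $G=2\eta'\pm\eta'$. Elsewhere set $\hat G=G=(1-2\eta'm)/(1-m)\in[1,2]$.

Then $\mathbb EG=1$, both ratios are at least $\eta$, and $\|\hat G-G\|_p=\eta'm^{1/p}\le\epsilon_1$. The pair $\Delta=\mathbf 1_{A_+}-\mathbf 1_{A_-}$, $V=|\Delta|$ has $I=0$ and

$$U=R=m\eta'=\frac{\epsilon_1^p}{2\max\{\eta,\epsilon_1\}^{p-1}}.$$

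This completes the proof. □
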